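# Exact Order of the Error in the Covariance Formula for Overlapping Spectral Features

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the energy of a stationary Gaussian process in a frequency band, computed from the periodogram of $r$ consecutive observations. Hössjer et al. showed, when the covariance function satisfies $\sum_n|n||C(n)|<\infty$, that the covariance of two such features is proportional to the overlap of their time blocks, up to an error $o(r^{-1})$. The main results are: 1) The largest error over all lags is comparable, with absolute constants, to the sum of an in-band memory term and a leakage term. This holds for every $r\ge2$, every band made of whole Fourier cells, and every spectral measure with a square integrable density inside the band. Nothing is assumed outside the band. 2) Under the original summability condition, and for intervals rounded to cell boundaries, the covariance is expanded up to $o(r^{-2})$. For partly overlapping blocks the expansion has an explicit term of order $r^{-2}\log r$.

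**Key words:** Distributed detection, Logvinenko-Sereda inequality, overlapping blocks, periodogram, spectral leakage, trace approximation.

## 1 INTRODUCTION

Sensors with a small communication budget often compress a block of observations to its energies in a few frequency bands. Hössjer, Nyberg, Petrovic, Sjöberg and Öberg [6] base a Bayesian detector on such features. A signal reaches different sensors with different delays, so their likelihood needs the covariance of energies from shifted blocks. Their main technical result [6, Proposition 1] concerns a stationary Gaussian process with spectral density $S$ and a covariance function satisfying

$$\sum_n|n||C(n)|<\infty. \tag{1}$$

It states that the energies $Y_1,Y_2$ in two intervals $\Omega^1,\Omega^2$, from blocks of length $r$ at distance $rd$, satisfy

$$\mathrm{Cov}(Y_1,Y_2)=\frac{8\pi}{r}\rho(d)\int_{\Omega^1\cap\Omega^2}S^2(\omega)d\omega+o(r^{-1}),\qquad \rho(d)=(1-|d|)_+. \tag{2}$$

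The correlation of overlapping periodograms at a single frequency goes back to [14]. For one block, with the periodogram integrated over continuous frequencies, (2) belongs to the **trace approximation problem** reviewed in [4]. There the first order formula holds for all square integrable $S$ ([1], [7]). A relative error $O(r^{-1})$ is obtained in [13] when both $S$ and the weight function satisfy (1), which excludes the indicator of a proper band. Upper bounds for Lipschitz classes and for power singularities are given in [3], [10] and [12]. Sums over the Fourier frequencies of one block are treated in [5], for linear processes with a possible singularity at the origin. We know of no earlier two-sided bound, valid for each individual spectrum, for the error in (2).

Our first contribution is such a bound (Proposition 1). It applies to any band made of whole Fourier cells on which the spectrum has a square integrable density. The error has two sources. Memory inside the band lowers the variance and leakage from outside raises it, so the two can cancel at a given lag. We prove that they cannot cancel at all lags: the largest error is comparable to their sum. The constants do not depend on the block length, the band or the process. For a fixed interval this gives a necessary and sufficient condition for each rate $r^{-1-\alpha}$, $0<\alpha<1$.

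As a second contribution we keep assumption (1) and expand the covariance up to $o(r^{-2})$, for intervals rounded to cell boundaries (Proposition 2). Logarithmic terms caused by sharp cutoffs in both time and frequency are known from [9] and [15]. For white noise our formula reduces to the number variance of free fermions on a ring; see [11]. Proposition 2 gives the dependence on the spectrum, the bands and the overlap.

Section 2 defines the features and Section 3 states the results. Limitations are discussed in Section 4, and the proofs are given in the appendices.

## 2 STOCHASTIC MODEL FOR BAND ENERGIES

### 2.1 Feature Vectors

Let $\{W_t;t\in\mathbb Z\}$ be a real, zero mean, stationary Gaussian process with covariance function $C(n)=\int e^{in\lambda}d\mu(\lambda)$. Here $\mu$ is a finite symmetric measure on the circle $\mathbb R/2\pi\mathbb Z$. Fix $r\ge2$. The Fourier frequency $\omega_u=2\pi u/r$, $u=0,\ldots,r-1$, is the center of the **cell** $\Delta_u=[\omega_u-\pi/r,\omega_u+\pi/r]$. As in [6], put for $h\in\mathbb Z$ and $\Omega\subset[0,\pi]$

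$$\hat S_h(\omega)=\frac1{2\pi r}\Big|\sum_{t=1}^rW_{t+h}e^{-it\omega_u}\Big|^2\quad(\omega\in\Delta_u),\qquad Y_h(\Omega)=2\int_\Omega\hat S_h(\omega)d\omega.$$

The error in (2) is

$$R_h(\Omega^1,\Omega^2)=\mathrm{Cov}\big(Y_0(\Omega^1),Y_h(\Omega^2)\big)-\frac{8\pi}{r}\rho(h/r)\int_{\Omega^1\cap\Omega^2}S^2(\omega)d\omega,$$

and we write $R_h(\Omega)=R_h(\Omega,\Omega)$.

Call $\Omega$ **aligned** if $\Omega\cup(-\Omega)$ is, up to endpoints, a union of cells $\Delta_u$, $u\in U$. This convention is also used in [6, Appendix B], but here $\Omega$ need not be an interval. Let $\Omega_{\rm in}$ be the interior of this union and $\Omega_{\rm out}$ its complement on the circle.

By (A.2) below, $R_h$ is even in $h$ and symmetric in two aligned bands. Hence

$$2R_h(\Omega^1,\Omega^2)=R_h(\Omega^1\cup\Omega^2)+R_h(\Omega^1\cap\Omega^2)-R_h(\Omega^1\setminus\Omega^2)-R_h(\Omega^2\setminus\Omega^1), \tag{3}$$

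when $\mu$ has a square integrable density on the union. An upper bound for one band therefore gives one for two bands.

### 2.2 Memory and Leakage

Suppose that $\mu$ has a square integrable density $S$ on $\Omega_{\rm in}$. Put $g=S1_{\Omega_{\rm in}}$ and $C_\Omega(n)=\int e^{in\lambda}g(\lambda)d\lambda$. The **memory term** and the **leakage term** are

$$H=\sum_n\min(|n|,r)\,C_\Omega(n)^2,\qquad L=\sum_{u,v\in U}\Big(\int_{\Omega_{\rm out}}\varphi_u\varphi_v\,d\mu\Big)^2, \tag{4}$$

where $\varphi_u(\lambda)=r^{-1/2}D(\lambda-\omega_u)$ and $D(x)=\sin(rx/2)/\sin(x/2)$. By (A.2), $2L/r^2$ is the variance that $Y_0(\Omega)$ would have if the spectrum inside the band were removed.

For intervals, $L$ is determined up to constants by the spectral mass near the band edges. Let $\delta(\lambda)$ be $1/r$ plus the distance from $\lambda$ to the boundary of $\Omega_{\rm in}$, and put

$$\beta_j=\frac r{2^j}\int_{\Omega_{\rm out}\cap\{2^j\le r\delta<2^{j+1}\}}\sin^2(r\lambda/2)\,d\mu(\lambda),\qquad j\ge0.$$

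Throughout, $A\lesssim B$ means $A\le cB$ for an absolute constant $c$, and $A\asymp B$ means $A\lesssim B\lesssim A$.

## 3 ERROR OF THE COVARIANCE FORMULA

### 3.1 Exact Order

**Proposition 1** *Let $r\ge2$, let $\Omega$ be aligned, and assume that $\mu$ has a square integrable density on $\Omega_{\rm in}$. Then*

$$\sup_{h\in\mathbb Z}|R_h(\Omega)|\asymp\frac{H+L}{r^2}. \tag{5}$$

*If $\Omega$ is an interval of length $|\Omega|$, then also*

$$|\Omega|^2\sum_j\beta_j^2\lesssim L\lesssim\sum_j\beta_j^2. \tag{6}$$

Outside the band, $\mu$ may have atoms, a singular part or arbitrary integrable poles. Two corollaries translate (5) into rates.

**Corollary 1** *Assume that $\mu$ has a square integrable density $S$ on the whole circle. For all $r\ge2$, all $h$ and all intervals $\Omega^1,\Omega^2\subset[0,\pi]$, aligned or not,*

$$|R_h(\Omega^1,\Omega^2)|\lesssim\frac1{r^2}\Big(\sum_n\min(|n|,r)C(n)^2+\max_x\int_0^\pi\frac{S^2(\lambda)d\lambda}{|\lambda-x|+1/r}\Big),$$

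*where $x$ runs over the endpoints of the intervals.*

The right-hand side is $o(r^{-1})$, uniformly in the intervals and the lag, so Corollary 1 contains (2). Under (1) it is $O(r^{-2}\log r)$.

**Corollary 2** *Fix $0<\alpha<1$ and an interval $\Omega\subset[0,\pi]$ of positive length. Let $\Omega_{\rm in}$ be the interior of $\Omega\cup(-\Omega)$ on the circle, and assume that $\mu$ has a square integrable density there. Let $\Omega_r$ be the largest aligned interval in $\Omega$. Then $\sup_h|R_h(\Omega_r)|=O(r^{-1-\alpha})$ if and only if*

$$\sum_{|n|>k}C_\Omega(n)^2=O(k^{-\alpha})\quad\text{and}\quad\mu\{\lambda\notin\Omega_{\rm in};\ \mathrm{dist}(\lambda,\Omega_{\rm in})\le x\}=O(x^{(1+\alpha)/2}) \tag{7}$$

*as $k\to\infty$ and $x\to0$.*

### 3.2 Second Order Terms

Under (1), both $S$ and its conjugate $\tilde S(\omega)=\pi^{-1}\sum_{n\ge1}C(n)\sin n\omega$ are continuously differentiable. Given two bands, let

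$$Q(F)=\int_{\Omega^1_{\rm in}}\int_{\Omega^2_{\rm in}}\frac{(F(\lambda)-F(\nu))^2}{4\sin^2((\lambda-\nu)/2)}d\nu\,d\lambda.$$

For $0<d<1$ and $\lambda,x\in[0,\pi]$ define, with $\gamma$ Euler's constant,

$$\varepsilon=\frac{\pi\exp(-1-\gamma)}{r\sin\pi d},\qquad k_x(\lambda)=\frac{1_{\{|\lambda-x|>\varepsilon\}}\sin x}{\cos\lambda-\cos x},\qquad k_{[a,b]}=k_b-k_a.$$

**Proposition 2** *Assume (1). Obtain $\Omega^1,\Omega^2$ from two fixed intervals by moving each endpoint in $(0,\pi)$ to a nearest odd multiple of $\pi/r$, equal endpoints in the same way. As $r\to\infty$,*

$$r^2R_h(\Omega^1,\Omega^2)=o(1)+\begin{cases}2Q(\tilde S)-16\pi\int_{\Omega^1\cap\Omega^2}S\tilde S',&h=0,\\[2pt] -4\int_{\Omega^1}S^2k_{\Omega^2}-4\int_{\Omega^2}S^2k_{\Omega^1},&h/r\to d\in(0,1),\\[2pt] \big(Q(S)+Q(\tilde S)\big)/2,&h=r,\\[2pt] 0,&h/r\to d>1.\end{cases} \tag{8}$$

For $0<d<1$ and a single band $[a,b]\subset(0,\pi)$, this gives

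$$R_h=-8\big(S^2(a)+S^2(b)\big)\frac{\log r}{r^2}+O(r^{-2}).$$

Two adjacent bands meeting at $x\in(0,\pi)$ have covariance $8S^2(x)r^{-2}\log r+O(r^{-2})$, whereas the leading term of (2) is zero. The rate $r^{-2}\log r$ therefore cannot be improved, even for white noise.

## 4 CONCLUSIONS

The results apply directly to the network of [6]. With attenuations and integer delays that are constant within blocks, and independent noise, the covariance between features of two different sensors is the product of their squared attenuations and $\mathrm{Cov}(Y_0(\Omega^1),Y_h(\Omega^2))$ for the target signal.

There are some limitations. The lower bound in (5) concerns the supremum over lags, not a prescribed lag, and we have not optimized its constant. The expansion (8) is not claimed to be uniform as $d$ approaches 0 or 1. Tapered and non-Gaussian data are not treated.

# APPENDICES

## A Covariance Kernels

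For a difference of frequencies, $|x|$ denotes the distance to $2\pi\mathbb Z$. A point shared by two cells outside the band is assigned to one of them. Put $s(\lambda)=\sin(r\lambda/2)$ and

$$p(\lambda,\nu)=\sum_{u\in U}\varphi_u(\lambda)\varphi_u(\nu),\qquad q(\lambda,\nu)=\sum_{u\notin U}\varphi_u(\lambda)\varphi_u(\nu),$$

with $p(\lambda)=p(\lambda,\lambda)$ and $q(\lambda)=q(\lambda,\lambda)$. Elementary identities for the Dirichlet kernel give

$$\varphi_u(\lambda)=\frac{(-1)^us(\lambda)}{\sqrt r\sin((\lambda-\omega_u)/2)},\qquad\int\varphi_u\varphi_v=2\pi1_{\{u=v\}},\qquad p(\lambda,\nu)+q(\lambda,\nu)=D(\lambda-\nu). \tag{A.1}$$

In particular $p(\lambda)+q(\lambda)=r$.

Let $Z_{u,h}=r^{-1/2}\sum_{t=1}^rW_{t+h}e^{-it\omega_u}$, so that $Y_h(\Omega)=r^{-1}\sum_{u\in U}|Z_{u,h}|^2$. Up to a factor of modulus one, $\mathbb E(\bar Z_{u,0}Z_{v,h})$ equals

$$m_{uv}(h)=\int\varphi_u(\lambda)\varphi_v(\lambda)e^{ih\lambda}d\mu(\lambda).$$

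The Gaussian fourth moment formula [6, Lemma 1] and the symmetry of the index sets yield

$$\mathrm{Cov}\big(Y_0(\Omega^1),Y_h(\Omega^2)\big)=\frac2{r^2}\sum_{u\in U^1,v\in U^2}|m_{uv}(h)|^2. \tag{A.2}$$

For one band we thus have $r^2R_h(\Omega)/2=K(h)-M(h)$, where

$$K(h)=\iint p(\lambda,\nu)^2\cos(h(\lambda-\nu))\,d\mu\,d\mu,\qquad M(h)=(r-|h|)_+\sum_nC_\Omega(n)^2=\int g^2\cdot\int D(x)^2e^{ihx}dx.$$

Put $E=\sup_h|K(h)-M(h)|$. Then (5) is the assertion $E\asymp H+L$.

Write $K=K_i+2K_\times+K_o$, where the three integrals are over $\Omega_{\rm in}^2$, $\Omega_{\rm in}\times\Omega_{\rm out}$ and $\Omega_{\rm out}^2$. Both $K_i$ and $K_o$ are sums of squares as in (A.2). Moreover $K_o(h)\le K_o(0)=L$ and $|K_\times(h)|\le K_\times(0)$. We compare $K_i$ with

$$K_*(h)=\sum_{\text{all }u,v}\Big|\int\varphi_u\varphi_ve^{ih\lambda}g\,d\lambda\Big|^2=\sum_n(r-|n-h|)_+C_\Omega(n)^2,$$

which satisfies

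$$|K_*(h)-M(h)|\le H=M(0)-K_*(0). \tag{A.3}$$

This proves (5) if $U$ contains all indices, and the case of empty $U$ is trivial. We exclude these two cases from now on.

Call $u$ and $v$ **opposite** if exactly one of them is in $U$. For $\lambda\in\Delta_u$ put

$$\kappa(\lambda)=\kappa_u=\frac1r\sum_{v\text{ opposite to }u}\frac1{\sin^2((\omega_u-\omega_v)/2)}.$$

We have $|\lambda-\omega_v|\asymp|\omega_u-\omega_v|$ for $\lambda\in\Delta_u$ and $v\ne u$. Hence

$$q(\lambda)\asymp s(\lambda)^2\kappa(\lambda)\text{ on }\Omega_{\rm in},\qquad p(\lambda)\asymp s(\lambda)^2\kappa(\lambda)\text{ on }\Omega_{\rm out},\qquad\kappa\lesssim1/\delta\le r. \tag{A.4}$$

Also $\kappa_u\asymp\kappa_{u+1}$, and both are $\asymp r$ when $u$ and $u+1$ are opposite. Finally, $\kappa(\lambda)\asymp\int_{\Omega_{\rm out}}(|\lambda-\nu|+1/r)^{-2}d\nu$ on $\Omega_{\rm in}$.

Since $\int_{-\pi}^\pi|e^{inx}-1|^2(|x|+1/r)^{-2}dx\asymp\min(|n|,r)$, Parseval's identity gives

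$$H\asymp\iint\frac{(g(\lambda)-g(\nu))^2}{(|\lambda-\nu|+1/r)^2}d\lambda\,d\nu,\qquad\text{and so}\qquad I:=\int g^2\kappa\lesssim H. \tag{A.5}$$

Bessel's inequality, applied in $v$ for each $u\notin U$, gives

$$0\le K_*(h)-K_i(h)\le4\pi\int g(\lambda)^2q(\lambda)d\lambda\lesssim I. \tag{A.6}$$

## B Order of the Error

The proof of Proposition 1 rests on two lemmas. The first controls the interaction between the band and its complement. It uses the orthogonality of reproducing kernels on a level set, an idea due to Clark [2]; we prove the finite dimensional case that we need.

**Lemma 1** *$K_\times(0)\lesssim\sqrt{IL}$.*

**Proof.** Let $(a_i,b_i)$, $i=1,\ldots,n$, be the arcs of $\Omega_{\rm in}$ in increasing order, and represent all frequencies in $[a_1,a_1+2\pi]$.

*Step 1: A pointwise bound.* Put

$$\ell(\lambda)=\frac1r\sum_{u\in U}\cot\frac{\lambda-\omega_u}2\ \text{ on }\Omega_{\rm out},\qquad\ell(\lambda)=-\frac1r\sum_{u\notin U}\cot\frac{\lambda-\omega_u}2\ \text{ on }\Omega_{\rm in}.$$

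We use (A.1), the identity $\cot y-\cot x=\sin(x-y)/(\sin x\sin y)$, and $r^{-1}\sum_{\text{all }u}\cot((\lambda-\omega_u)/2)=\cot(r\lambda/2)$. For $\lambda\in\Omega_{\rm in}$ and $\nu\in\Omega_{\rm out}$ they give

$$p(\lambda,\nu)\sin\frac{\lambda-\nu}2=s(\nu)\big[s(\lambda)(\ell(\nu)-\ell(\lambda))-\cos(r\lambda/2)\big].$$

For $|\lambda-\nu|\le1/r$ we use instead $p(\lambda,\nu)^2\le rp(\nu)\lesssim r^2s(\nu)^2$. In both cases

$$|p(\lambda,\nu)|\lesssim|s(\nu)|\frac{1+|\ell(\lambda)-\ell(\nu)|}{|\lambda-\nu|+1/r}. \tag{B.1}$$

*Step 2: Replacing sums by integrals.* Let

$$\Phi(x)=\prod_{i=1}^n\frac{\sin((x-b_i)/2)}{\sin((x-a_i)/2)},\qquad\Lambda=\log|\Phi|.$$

The function $\Phi$ is negative inside the band and positive outside. Away from the edges, direct integration gives

$$\Lambda(x)=-\frac12\int_{\Omega_{\rm in}}\cot\frac{x-y}2dy\ \text{ on }\Omega_{\rm out},\qquad\Lambda(x)=\frac12\int_{\Omega_{\rm out}}\cot\frac{x-y}2dy\ \text{ on }\Omega_{\rm in}. \tag{B.2}$$

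Let $\lambda\in\Delta_u$, and let $x$ lie in the middle half of $\Delta_u$. Compare $\ell(\lambda)$ with $-\Lambda(x)/\pi$ cell by cell. The cell $\Delta_v$ contributes an error $\lesssim(r|\omega_u-\omega_v|)^{-2}$, and these errors have a bounded sum. Thus

$$|\ell(\lambda)+\Lambda(x)/\pi|\lesssim1,\qquad\text{and similarly}\qquad|\Lambda'(x)|\asymp\kappa_u.$$

Let $\sigma$ be the measure $s^2d\mu$ on $\Omega_{\rm out}$, and let $\sigma^*$ move its mass in each cell to the center of that cell. Let $g^*$ spread the mass of $g$ in each cell uniformly over the middle half. Then $\int(g^*)^2|\Lambda'|\lesssim I$ by the Cauchy-Schwarz inequality, and (B.1) gives

$$K_\times(0)\lesssim\iint\frac{(1+|\Lambda(x)-\Lambda(y)|)^2}{\sin^2((x-y)/2)}g^*(x)dx\,d\sigma^*(y). \tag{B.3}$$

*Step 3: Level sets.* The function $\Phi$ is rational in $e^{ix}$, with simple poles at the $e^{ia_i}$ and finite values at $0$ and $\infty$. Hence $\Phi(x)=c_0-\sum_ic_i\cot((x-a_i)/2)$. Here $c_i>0$ for $i\ge1$, because $\Phi$ is negative just to the right of $a_i$. In particular $\Phi'>0$. Define $z(x)\in\mathbb R^n$ by

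$$z_i(x)=\frac{\sqrt{c_i}}{\sqrt{2|\Phi(x)|}\,\sin((x-a_i)/2)}.$$

Then $|z|^2=|\Lambda'|$, and the cotangent identity gives

$$|\langle z(x),z(y)\rangle|\,\Big|\sin\frac{x-y}2\Big|=\begin{cases}|\sinh((\Lambda(x)-\Lambda(y))/2)|,&\Phi(x)\Phi(y)>0,\\ \cosh((\Lambda(x)-\Lambda(y))/2),&\Phi(x)\Phi(y)<0.\end{cases} \tag{B.4}$$

Put $V_j=\{x;\ j\le\Lambda(x)<j+1\}$ for $j\in\mathbb Z$, and

$$A_j=\int_{V_j}zz^Tg^*dx,\qquad A_j'=\int_{V_j}zz^Td\sigma^*.$$

Let $\|\cdot\|$ denote the Hilbert-Schmidt norm. By (B.3) and (B.4),

$$K_\times(0)\lesssim\sum_{j,k}e^{-|j-k|/2}\,\mathrm{tr}(A_jA_k')\lesssim\Big(\sum_j\|A_j\|^2\sum_k\|A_k'\|^2\Big)^{1/2}. \tag{B.5}$$

By (B.4), distinct points of $\Omega_{\rm in}$ with the same value of $\Lambda$ have orthogonal vectors $z$. Substitute $t=\Lambda(y)$ on each arc, so that $dy=dt/|z(y)|^2$. Bessel's inequality then gives

$$\int_{V_j\cap\Omega_{\rm in}}\langle z(x),z(y)\rangle^2dy\le|z(x)|^2.$$

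Using $2g^*(x)g^*(y)\le g^*(x)^2+g^*(y)^2$, we obtain

$$\sum_j\|A_j\|^2=\sum_j\iint_{V_j^2}\langle z(x),z(y)\rangle^2g^*(x)g^*(y)dx\,dy\le\int(g^*)^2|\Lambda'|\lesssim I.$$

Next, $|\sinh(t/2)|\lesssim|t|$ for $|t|\le1$. So (B.2) and (B.4), extended to the diagonal by continuity, give

$$\sum_k\|A_k'\|^2\lesssim L^*:=\iint\Big(\int_{\Omega_{\rm in}}\frac{dx}{\sin((y-x)/2)\sin((y'-x)/2)}\Big)^2d\sigma^*(y)d\sigma^*(y').$$

*Step 4: $L^*\lesssim L$.* For a real bounded kernel $N(\nu,x)$ on $\Omega_{\rm out}\times\Omega_{\rm in}$, the Schatten 4-norm of the integral operator from $L^2(dx)$ to $L^2(\sigma)$ satisfies

$$\|N\|_4^4=\iint\Big(\int N(\nu,x)N(\nu',x)dx\Big)^2d\sigma\,d\sigma=\iint\Big(\int N(\nu,x)N(\nu,x')d\sigma(\nu)\Big)^2dx\,dx'.$$

Let $\nu^*$ and $x^*$ be the centers of the cells of $\nu$ and $x$. Take $N_0=1/\sin((\nu^*-x)/2)$ and $N_1=1/\sin((\nu-x^*)/2)$. Then $\|N_0\|_4^4=L^*$ and $\|N_1\|_4^4=4\pi^2L$.

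The difference $N=N_0-N_1$ satisfies $|N|\lesssim r^{-1}|\nu-x^*|^{-2}$. Put

$$d_u=\int_{\Omega_{\rm out}}\varphi_u^2d\mu\asymp\frac1r\int\frac{d\sigma(\nu)}{|\nu-\omega_u|^2},\qquad u\in U.$$

The larger of $|\nu-\omega_u|$ and $|\nu-\omega_{u'}|$ is $\gtrsim|\omega_u-\omega_{u'}|+1/r$. Therefore, for $x\in\Delta_u$ and $x'\in\Delta_{u'}$,

$$\int|N(\nu,x)N(\nu,x')|d\sigma(\nu)\lesssim\frac{r(d_u+d_{u'})}{1+r^2|\omega_u-\omega_{u'}|^2}.$$

It follows that $\|N\|_4^4\lesssim\sum_{u\in U}d_u^2\le L$. The triangle inequality gives $L^*\lesssim L$, and (B.5) completes the proof. □

The second lemma says that a small error forces the leakage to be spread over many cells. Put

$$b_v=\int_{\Delta_v\cap\Omega_{\rm out}}p(\lambda)d\mu(\lambda)\quad(v\notin U),\qquad B=\sum_{v\notin U}b_v^2.$$

We use the Logvinenko-Sereda theorem [8, Theorem 1]. Suppose that the Fourier transform of $f\in L^2(\mathbb R)$ is supported in an interval of length $b$, and that a measurable set $\Sigma$ has measure at least $\vartheta a$ in every interval of length $a$, where $\vartheta>0$. Then $\int|f|^2\le c\int_\Sigma|f|^2$, with $c$ depending only on $\vartheta$ and an upper bound for $ab$.

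Apply this to $f(y)=P(y)\sin(y/2)/(y/2)$, where $P$ is a trigonometric polynomial of degree at most $2r$. The squares of the $2\pi$-translates of the second factor sum to one. Thus, on the circle,

$$\int|P|^2\lesssim\int_\Sigma|P|^2 \tag{B.6}$$

whenever the periodic extension of $\Sigma$ has measure at least $1/r$ in every interval of length $6\pi/r$.

**Lemma 2** *There is an absolute constant $\eta_0\in(0,1/2]$ such that $B\lesssim E/\eta+\eta H$ for $0<\eta\le\eta_0$.*

**Proof.** The spectrum $D^2$ of the triangular function $M$ vanishes at $\omega_1=2\pi/r$, and we test $K-M$ there.

*Step 1: Pairs of frequencies one cell apart.* Let $\tau(x)=(1-r|x-\omega_1|/\eta)_+=\sum_h\tau_he^{ihx}$. A centered triangle has nonnegative Fourier coefficients, so $\sum|\tau_h|=1$. Let $\tilde p=-q$ on $\Omega_{\rm in}^2$ and $\tilde p=p$ elsewhere. By (A.1),

$$\begin{aligned}\sum_h\tau_h(K(h)-M(h))={}&\iint\tilde p(\lambda,\nu)^2\tau(\nu-\lambda)d\mu\,d\mu\\&-2\iint D(\lambda-\nu)q(\lambda,\nu)\tau(\nu-\lambda)g(\lambda)g(\nu)d\lambda\,d\nu\\&-\frac12\int D(x)^2\tau(x)\|g(\cdot+x)-g\|_2^2\,dx.\end{aligned}$$

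On the support of $\tau$ we have $|D|\lesssim\eta r$ and $\|g(\cdot+x)-g\|_2^2\lesssim H/r$. Also $\int\tau=\eta/r$, and $q(\lambda,\nu)^2\lesssim\kappa(\lambda)\kappa(\nu)$ on $\Omega_{\rm in}^2$. The last two terms are therefore $\lesssim\eta^2I$ and $\lesssim\eta^3H$ in absolute value. By (A.5),

$$\iint\tilde p(\lambda,\nu)^2\tau(\nu-\lambda)d\mu\,d\mu\lesssim E+\eta^2H. \tag{B.7}$$

*Step 2: An almost band limited function.* Put $J_y=[y,y+\eta/r]$ and

$$F(y)=\Big(\int_{J_y}\varphi_u\varphi_v\,d\mu\Big)_{u,v\in U},\qquad G(y)=\frac{q(y)}rF(y).$$

The matrix $F$ is the convolution of a measure with Fourier coefficients $m_{uv}(h)$ and the indicator of an interval of length $\eta/r$. For $|h|\ge r$ we have $\sum_{u,v\in U}|m_{uv}(h)|^2=K(h)\le E$. By Parseval's identity, the part of $F$ with frequencies $|h|\ge r$ has squared $L^2$ norm at most $E\eta/r$.

The factor $q(y)/r$ is a trigonometric polynomial of degree less than $r$ with values in $[0,1]$. So $G$ is within $L^2$ distance $(E\eta/r)^{1/2}$ of a polynomial of degree at most $2r$. Applying (B.6) to each entry gives, for every $\Sigma$ allowed there,

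$$\int\|G\|^2\lesssim\int_\Sigma\|G\|^2+E\eta/r. \tag{B.8}$$

Let $\Gamma_u=(\omega_u-\pi/r,\ \omega_u-\pi/r+1/r)$ and $\Gamma=\bigcup_u\Gamma_u$. For each $y\in\Gamma$, put in $\Sigma$ whichever of $y$ and $y+\omega_1$ gives the smaller value of $\|G\|$, choosing $y$ in case of a tie. Every interval of length $6\pi/r$ contains two consecutive sets $\Gamma_u$, so $\Sigma$ is allowed in (B.6). Moreover,

$$\int_\Sigma\|G\|^2\le\int_\Gamma\|G(y)\|\,\|G(y+\omega_1)\|\,dy. \tag{B.9}$$

*Step 3: Bounding (B.9).* Let $y\in\Gamma_u$. Since $\|F(y)\|\le\mathrm{tr}\,F(y)=\int_{J_y}p(\lambda)d\mu$, (A.4) gives

$$\|G(y)\|\lesssim\kappa_u\mu(J_y),\qquad\|G(y+\omega_1)\|\lesssim\kappa_u\mu(J_{y+\omega_1}).$$

Indeed, inside the band we use $q\lesssim\kappa$ and $p\le r$, and outside we use $q\le r$ and $p\lesssim\kappa$.

Now let $\lambda\in J_y\subset\Delta_u$ and $\nu\in J_{y+\omega_1}\subset\Delta_{u+1}$. Then $|s(\lambda)|,|s(\nu)|\gtrsim1$, and $\omega_u$ is the only Fourier frequency between $\lambda$ and $\nu$. By (A.1), the terms $\varphi_v(\lambda)\varphi_v(\nu)$ with $v\ne u$ all have the same sign. Their sum over $v$ opposite to $u$ thus has modulus $\gtrsim\kappa_u$.

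This sum is $p(\lambda,\nu)$ if $u\notin U$ and $q(\lambda,\nu)$ if $u\in U$. Hence $|\tilde p(\lambda,\nu)|\gtrsim\kappa_u$, except possibly when $u\in U$ and $u+1\notin U$. In that case $\tilde p=D-q$, with $\kappa_u\asymp r$ and $|D|\lesssim\eta r$, so the same bound holds if $\eta_0$ is small enough.

Consequently the right-hand side of (B.9) is

$$\lesssim\int dy\iint_{J_y\times J_{y+\omega_1}}\tilde p^2d\mu\,d\mu=\frac\eta r\iint\tilde p^2\tau(\nu-\lambda)d\mu\,d\mu.$$

Together with (B.7) and (B.8), this gives

$$\int\|G\|^2\lesssim\frac\eta r(E+\eta^2H). \tag{B.10}$$

*Step 4: A lower bound.* If $\lambda$ and $\nu$ lie in the same cell $\Delta_v$, $v\notin U$, then the terms of $p(\lambda,\nu)$ have one sign, and $p(\lambda,\nu)^2\gtrsim p(\lambda)p(\nu)$. If $J_y$ meets such a cell, then $q(y)/r\ge\varphi_v(y)^2/r\gtrsim1$. Since $\|F(y)\|^2=\iint_{J_y^2}p^2d\mu\,d\mu$, we get

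$$\|G(y)\|^2\gtrsim\sum_{v\notin U}\Big(\int_{J_y\cap\Delta_v}p(\lambda)d\mu\Big)^2.$$

As a function of $y$, the inner integral has integral $\eta b_v/r$ and a support of length $\lesssim1/r$. The Cauchy-Schwarz inequality gives $\int\|G\|^2\gtrsim\eta^2B/r$. Comparison with (B.10) proves the lemma. □

**Proof of Proposition 1.** By (A.6) and Lemma 1,

$$\big|K(h)-K_*(h)-K_o(h)\big|\lesssim I+\sqrt{IL}. \tag{B.11}$$

With (A.3), (A.5) and $0\le K_o\le L$, this proves $E\lesssim H+L$.

For the converse, introduce

$$I_0=\int g(\lambda)^2q(\lambda)d\lambda,\qquad T=r\sum_{|n|\ge3r}C_\Omega(n)^2,\qquad w(h)=\min\big(1,(2-|h|/r)_+\big).$$

Since $w=1$ on the support of $M$, we have $\sum wM=\sum M=\sum K_*$. Using $0\le K_i\le K_*$ and $0\le w\le1$, we get two lower bounds:

$$\sum_hw(M-K_i)\ge\sum_h(K_*-K_i)=2\pi\int g^2\big(r^2-p(\lambda)^2\big)d\lambda\ge2\pi rI_0,$$

$$\sum_hw(M-K_i)\ge\sum_{|h|\ge2r}K_*(h)\ge rT.$$

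The equality in the first line is Parseval's identity.

For an upper bound, note that $\sum_hw(h)e^{ihx}$ is a difference of two Fejér kernels, so its modulus is $\lesssim r/(1+r^2|x|^2)$. From $p(\lambda,\nu)^2\le p(\lambda)p(\nu)$ and $p(\lambda)\le r$ we obtain

$$\frac1r\Big|\sum_hwK_o\Big|\lesssim\sum_{v,v'\notin U}\frac{b_vb_{v'}}{1+r^2|\omega_v-\omega_{v'}|^2}\lesssim B,$$

$$\frac1r\Big|\sum_hwK_\times\Big|\lesssim\sum_{v\notin U}b_v\int\frac{rg(\lambda)d\lambda}{1+r^2|\lambda-\omega_v|^2}\lesssim\sqrt{BI}.$$

The last step uses the Cauchy-Schwarz inequality in $v$ and in $\lambda$, and the bound $\sum_{v\notin U}r/(1+r^2|\lambda-\omega_v|^2)\lesssim\kappa(\lambda)$ on $\Omega_{\rm in}$. Since $M-K_i=(M-K)+2K_\times+K_o$, we conclude that

$$I_0+T\lesssim E+B+\sqrt{BI}. \tag{B.12}$$

We next pass from $I_0$ to $I$. Let $0<\zeta\le1$ and $\lambda\in\Delta_u$, $u\in U$. If $|\lambda-\omega_u|\ge\zeta/r$, then $\kappa(\lambda)\lesssim\zeta^{-2}q(\lambda)$. Otherwise $\lambda+2\zeta/r$ lies in the same cell, at distance at least $\zeta/r$ from $\omega_u$. Since $\kappa\lesssim r$,

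$$I\lesssim\zeta^{-2}I_0+r\|g(\cdot+2\zeta/r)-g\|_2^2\lesssim\zeta^{-2}I_0+T+\zeta^2H, \tag{B.13}$$

by Parseval's identity.

We may assume $H+L>0$ and rescale $\mu$ so that $H+L=1$. Suppose that $E\le\eta^2$ for some $0<\eta\le\eta_0$. Lemma 2 gives $B\lesssim\eta$, and (B.12) gives $I_0+T\lesssim\eta^{1/2}$. Taking $\zeta=\eta^{1/8}$ in (B.13) gives $I\lesssim\eta^{1/4}$. So the right-hand side of (B.11) is $\lesssim\eta^{1/8}$.

At $h=r,2r,3r$ we have $K(h)\le E$ and $K_o(h)\ge0$, whence $K_*(h)\lesssim\eta^{1/8}$. The formula for $K_*$ shows that

$$H\le2\big(K_*(r)+K_*(2r)+K_*(3r)\big)+T\lesssim\eta^{1/8}.$$

At $h=0$, (B.11) and (A.3) now give $L\lesssim\eta^{1/8}$. Thus $1=H+L\lesssim\eta^{1/8}$, which is false for a sufficiently small absolute $\eta$. For that $\eta$ we have $E>\eta^2$, and (5) follows.

It remains to prove (6). For an interval, $\Omega_{\rm in}$ has at most four edges. Put $\delta_j=2^j/r$, and let $\lambda$ and $\nu$ lie in the sets defining $\beta_j$ and $\beta_l$. Ordering the frequencies of $U$ by their distance from the edges gives

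$$|p(\lambda,\nu)|\lesssim\frac{|s(\lambda)s(\nu)|}r\sum_{k\ge0}\frac1{(\delta_j+k/r)(\delta_l+k/r)}\lesssim|s(\lambda)s(\nu)|\frac{1+|j-l|}{\max(\delta_j,\delta_l)}.$$

Hence $L\lesssim\sum_{j,l}(1+|j-l|)^22^{-|j-l|}\beta_j\beta_l\lesssim\sum_j\beta_j^2$.

Conversely, split the set defining $\beta_j$ into at most four pieces according to the nearest edge. For $\lambda,\nu$ in one piece, the terms of $p(\lambda,\nu)$ have one sign. Keep only the $m\ge r|\Omega|/(2\pi)$ frequencies of the adjacent arc. This gives

$$|p(\lambda,\nu)|\gtrsim\frac{|s(\lambda)s(\nu)|}r\sum_{k=0}^{m-1}\frac1{(\delta_j+k/r)^2}\gtrsim|s(\lambda)s(\nu)|\frac{|\Omega|}{\delta_j}.$$

Squaring, integrating over the pieces and summing over $j$ proves the lower bound in (6). □

**Proof of Corollary 1.** For an aligned band, (A.5) gives $H\lesssim\sum_n\min(|n|,r)C(n)^2+I$. Bessel's inequality gives $L\le2\pi\int_{\Omega_{\rm out}}S^2p(\lambda)d\lambda$. By (A.4), $I+L\lesssim\int S^2/\delta$. The claim for aligned intervals follows from (3) and (5).

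For general intervals, bilinearity reduces the problem to intervals $[0,x]$. Since $\hat S_h$ is constant on cells, $Y_h([0,x])$ is a convex combination of the energies in the two neighboring aligned intervals. Moving $x$ to a neighbor changes the leading term by

$$\lesssim\frac1r\int_{|\lambda-x|\le2\pi/r}S^2\lesssim\frac1{r^2}\int_0^\pi\frac{S^2(\lambda)d\lambda}{|\lambda-x|+1/r},$$

and it changes the last integral by at most a constant factor. □

**Proof of Corollary 2.** Write $H_r[f]=\sum_n\min(|n|,r)|\int e^{in\lambda}f|^2$. Its square root is a seminorm, and $H_r[f]\le2\pi r\|f\|_2^2$. The first condition in (7) is equivalent to $H_r[g]=O(r^{1-\alpha})$.

Let $g_r$ and $\beta_{j,r}$ correspond to $\Omega_r$. Let $m(x)$ be the integral of $g^2$ over the points within distance $x$ of the boundary of $\Omega_{\rm in}$. Then

$$H_r[g-g_r]\lesssim r\,m(2\pi/r). \tag{B.14}$$

By Proposition 1, the stated error rate is equivalent to

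$$H_r[g_r]+\sum_j\beta_{j,r}^2=O(r^{1-\alpha}). \tag{B.15}$$

Assume (7). Parseval's identity gives $\|g(\cdot+x)-g\|_2^2=O(|x|^\alpha)$. Shifting across each edge shows that $m(x)=O(x^\alpha)$. By (B.14), $H_r[g_r]=O(r^{1-\alpha})$. The part of the band removed by rounding has mass $O(r^{-(1+\alpha)/2})$, by the Cauchy-Schwarz inequality. With the second condition in (7), this gives $\beta_{j,r}=O((r2^{-j})^{(1-\alpha)/2})$ uniformly in $j$, and (B.15) follows.

Assume (B.15). Points of the band at distance between $2\pi/r$ and $4\pi/r$ from its boundary survive the rounding, and they have $\kappa\gtrsim r$. So (A.5) gives $m(4\pi/r)-m(2\pi/r)=O(r^{-\alpha})$. Summing over $r,2r,4r,\ldots$ gives $m(x)=O(x^\alpha)$, and (B.14) yields the first condition in (7).

The set in the second condition, with $x=1/r$, is covered by boundedly many of the sets defining $\beta_{j,r}$, and likewise for $r+1$. The integral of $\sin^2(r\lambda/2)+\sin^2((r+1)\lambda/2)$ over it with respect to $\mu$ is thus $O(r^{-(1+\alpha)/2})$. The integrand is at least $\frac12\sin^2(\lambda/2)$, which is bounded below near the edges. This proves the second condition. □

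## C Second Order Expansion

**Proof of Proposition 2.** Put $f=2\pi S$, $f_u=f(\omega_u)$ and $\theta=\omega_v-\omega_u$. We now write $K$ for the double sum in (A.2) and $M=2\pi(r-h)_+\int_{\Omega^1_{\rm in}\cap\Omega^2_{\rm in}}S^2$, so that $r^2R_h=2(K-M)$. Since $f^2$ is continuously differentiable, the midpoint rule gives

$$M=\rho(h/r)\sum_{u\in U^1\cap U^2}f_u^2+o(1).$$

In the time domain,

$$|m_{uv}(h)|=\frac1r\Big|\sum_nC(n)e^{-in\omega_u}\sum_te^{it\theta}\Big|,$$

where $t$ runs over $[h+1,h+r]\cap[1-n,r-n]$. Summing the geometric series, as in [6, (C.8)], gives

$$|m_{uu}(h)|=\Big|\sum_n\rho\Big(\frac{n+h}r\Big)C(n)e^{-in\omega_u}\Big|,\qquad|m_{uv}(h)|=\frac{|F_h(\omega_v)-e^{ih\theta}F_h(\omega_u)|}{2r|\sin(\theta/2)|}\quad(u\ne v),$$

where $F_h(\omega)=\sum_{|n+h|<r}\mathrm{sgn}(n+h)C(n)e^{-in\omega}$. We will use that $\sum_{|n|\ge cr}|C(n)|=o(r^{-1})$ for every $c>0$, and that $\sum_{u\ne v}(r\sin(\theta/2))^{-2}=O(r)$.

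*The case $h=0$.* Here $F_0\to-2\pi i\tilde S$ in $C^1$, so the off-diagonal terms form a Riemann sum converging to $Q(\tilde S)$. On the diagonal, $m_{uu}=f_u-2\pi\tilde S'(\omega_u)/r+o(r^{-1})$ uniformly. These terms sum to $M-8\pi\int_{\Omega^1\cap\Omega^2}S\tilde S'+o(1)$.

*The case $h=r$.* Here $F_r\to\pi(S+i\tilde S)-C(0)/2$ in $C^1$, and $e^{ih\theta}=1$. The off-diagonal sum tends to $(Q(S)+Q(\tilde S))/4$. The diagonal contributes $O(r^{-1})$.

*The case $d>1$.* Both $F_h$ and $m_{uu}$ are uniformly $o(r^{-1})$, so $K=o(1)$.

*The case $0<d<1$.* By bilinearity we may take $\Omega^1=[0,a]$ and $\Omega^2=[0,b]$ with $a,b>0$. Denote their index sets by $U_a$ and $U_b$. The endpoints either coincide or have distinct limits.

We have $F_h=f+o(r^{-1})$ uniformly. Also $|m_{uu}|^2=(1-h/r)^2f_u^2+o(r^{-1})$, because $\sum_nnC(n)e^{-in\omega}$ is purely imaginary. Further,

$$|f_v-e^{ih\theta}f_u|^2=(f_u^2+f_v^2)(1-\cos h\theta)+(f_u-f_v)^2\cos h\theta.$$

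The last term contributes $o(1)$ to $K$. Indeed, $(f(\lambda)-f(\nu))^2/\sin^2((\lambda-\nu)/2)$ extends continuously to the torus, so it is uniformly approximable by step functions, and the partial sums of $e^{2\pi ihv/r}$ are bounded. Therefore

$$K=\frac12\sum_{u\in U_a,v\in U_b}(f_u^2+f_v^2)P_{u-v}+o(1),\qquad P_k=\frac{D_{r-h}(\omega_k)^2}{r^2},$$

where $D_{r-h}$ is the Dirichlet kernel of length $r-h$. For $k\not\equiv0$ modulo $r$,

$$P_k=\frac{1-\cos(2\pi hk/r)}{2r^2\sin^2(\pi k/r)},$$

and the sum of $P_k$ over a period is $1-h/r$. Put

$$\psi_b(u)=\sum_{v\in U_b}P_{u-v}-(1-h/r)1_{\{u\in U_b\}}.$$

Then

$$r^2R_h=\sum_{u\in U_a}f_u^2\psi_b(u)+\sum_{u\in U_b}f_u^2\psi_a(u)+o(1).$$

It thus suffices to prove

$$\sum_{u\in U_a}f_u^2\psi_b(u)=-\frac1{\pi^2}\int_0^af^2k_b+o(1). \tag{C.1}$$

Both sides vanish if $b=\pi$, so let $b<\pi$.

The number $\psi_b(u)$ is the sum of $P_{u-v}$ over $v$ opposite to $u$, with a minus sign if $u\in U_b$. Hence $r|\psi_b(u)|\lesssim1/\big||\omega_u|-b\big|$. At a fixed positive distance from $\pm b$, the cosine part of this sum is negligible, by summation by parts. The rest is a Riemann sum, and integration gives

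$$r\psi_b(u)=-\frac1{2\pi}\Big(\cot\frac{b-\omega_u}2+\cot\frac{b+\omega_u}2\Big)+o(1)=-\frac{k_b(|\omega_u|)}\pi+o(1).$$

Since $f^2$ is Lipschitz, bounded convergence proves (C.1) with $f^2-f(b)^2$ in place of $f^2$. It remains to prove (C.1) for $f=1$.

Put $V(a,b)=\sum_{u\in U_a}\psi_b(u)$, which is symmetric in $a$ and $b$. The untruncated $k_b$ has the primitive $\log|\sin((b+\lambda)/2)/\sin((b-\lambda)/2)|$. Hence

$$\int_0^ak_b=o(1)+\begin{cases}\log|\sin((a+b)/2)/\sin((a-b)/2)|,&a\ne b,\\ \log(2\sin b/\varepsilon),&a=b.\end{cases}$$

For $a<b$ the claim follows from the pointwise approximation of $\psi_b$, and for $a>b$ it follows by symmetry.

Finally let $a=b$. Put $b'=\min(b,\pi-b)$ and $m=rb'/\pi$, which is an integer. There are $\min(k,r-k,m)$ pairs $u\in U_b$, $v\notin U_b$ with $v-u\equiv k$. Therefore

$$-\pi^2V(b,b)=\sum_{1\le k\le r/2}\Big(\frac{1_{\{k\le m\}}}k+\frac\pi r\,\chi\Big(\frac{\pi k}r\Big)\Big)\Big(1-\cos\frac{2\pi hk}r\Big)+O(r^{-1}),$$

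where $\chi(x)=\min(x,b')/\sin^2x-1_{\{x\le b'\}}/x$. The function $\chi$ is bounded and has bounded variation on $(0,\pi/2]$, uniformly in $r$, and its integral is $1+\log(\sin b'/b')$. Its oscillating contribution is $o(1)$. Also,

$$\sum_{k\le m}\frac{1-\cos(2\pi hk/r)}k=\log m+\gamma+\log(2\sin\pi d)+o(1).$$

Adding the two contributions gives

$$-\pi^2V(b,b)=\log\frac{2r\sin b\,\sin\pi d}\pi+1+\gamma+o(1)=\log\frac{2\sin b}\varepsilon+o(1).$$

This proves (C.1), and hence (8). □
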